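# Arriving Is Not Enough: Minimax Regret in Adversarial Deterministic MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

In an adversarial deterministic MDP, a learner walks on a known directed graph for $T$ steps, without resets, and competes with the best stationary policy under losses that change arbitrarily over time. The optimal regret is known to grow as $\sqrt T$ with full information and as $T^{2/3}$ with bandit feedback. However, the known upper and lower bounds differ by polynomial factors in the size of the MDP. In this work, we close these gaps. With $S$ states, $A$ actions and diameter $D\gtrsim\log S$, the minimax regret is $\tilde\Theta(\sqrt{(S+D^2)T})$ with full information and $\tilde\Theta((DS)^{1/3}T^{2/3})$ with bandit feedback, once $T$ exceeds an explicit polynomial. Our starting point is an observation made by Levine et al. (2024) in representation learning: matching the *lengths* of two paths can take on the order of $D^2$ steps. With full information, we show that every learner must pay this cost. With bandit feedback, we show that it can be shared among many policies, because a single walk of length $\tilde O(DS)$ can intercept any polynomial number of moving targets.

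## 1 Introduction

In many control problems, the dynamics are fixed and predictable but the costs are not. Online MDPs (Even-Dar et al., 2009) model such problems by letting an adversary choose the losses. Much of the theory assumes that every policy mixes quickly, which excludes deterministic dynamics.

Arora et al. (2012) therefore studied adversarial *deterministic* MDPs, and obtained regret of order $T^{3/4}$ with bandit feedback. Dekel & Hazan (2013) improved this to $T^{2/3}$, which Dekel et al. (2014) showed to be optimal. Chandrasekaran & Tewari (2023) obtained order $\sqrt T$ with full information. These results settle the exponent of $T$. To our knowledge, the optimal dependence on the MDP has remained open under both kinds of feedback.

One might expect a change of policy to cost about $D$, since any state can be reached in $D$ steps. However, the losses depend on time, so the learner must reach a state *at the same moment as the policy does*. Levine et al. (2024) met the same distinction when analysing multistep inverse models. They define the *witness distance* of two states as the least $k$ for which some state has walks of exactly $k$ steps to both. They show that, when finite, it is at most $2D^2+D$, and that the quadratic order is attained.

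We use this idea to determine the minimax regret:

| Feedback | Earlier lower bound | Earlier upper bound | This work |
|---|---|---|---|
| Full information | $\Omega(\sqrt{ST\log A})$ | $\mathrm{poly}(S)\sqrt{T\log A}$ | $\tilde\Theta\big(\sqrt{(S+D^2)T}\big)$ |
| Bandit | $\tilde\Omega(S^{1/3}T^{2/3})$ | $\mathrm{poly}(S,A)\,T^{2/3}$ | $\tilde\Theta\big((DS)^{1/3}T^{2/3}\big)$ |

Three features of these rates stand out:

- With full information, the regret is *linear* in the diameter once $D\ge\sqrt S$. A switching cost of $D$ would suggest $\sqrt D$.
- For $\log S\lesssim D\le S^{0.99}$, our full-information bounds match up to an absolute constant, including the logarithms.
- With bandit feedback, the number of actions enters the leading term only through logarithms.

## 2 Background and Motivating Example

### 2.1 Adversarial Deterministic MDPs

A deterministic MDP has states $\mathcal S$, actions $\mathcal A$, a known transition function $f:\mathcal S\times\mathcal A\to\mathcal S$, and a start state $s_0$. We write $d(x,y)$ for the length of a shortest walk from $x$ to $y$. We assume that $|\mathcal S|\le S$, that $|\mathcal A|\le A$, and that $d(x,y)\le D$ for all $x,y$. Throughout, $S,A\ge2$ and $1\le D\le S$.

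An adversary fixes losses $\ell_0,\dots,\ell_{T-1}:\mathcal S\times\mathcal A\to[0,1]$ in advance. At step $t$, the learner chooses $a_t$, pays $\ell_t(z_t)$ for the pair $z_t=(s_t,a_t)$, and moves to $f(z_t)$. It then observes all of $\ell_t$ (*full information*) or only $\ell_t(z_t)$ (*bandit feedback*).

A policy $\pi:\mathcal S\to\mathcal A$, started at $s_0$, generates its own pairs $z_t^\pi$. The regret is

$$\mathbb E\sum_{t<T}\ell_t(z_t)-\min_\pi\sum_{t<T}\ell_t(z_t^\pi).$$

We write $R^{\rm full}_T(S,A,D)$ and $R^{\rm band}_T(S,A,D)$ for the largest minimax regret among such MDPs.

### 2.2 Catching a Policy

The following example adapts the two-loop graphs of Wielandt (1950) and Levine et al. (2024). Take two directed rings of length $p$, with positions $0,\dots,p-1$, and one further state, the root. The root has an edge to position $1$ of each ring. Position $0$ of each ring has an *exit* edge to the root. The diameter is at most $2p$.

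Starting from the root, a policy can enter either ring and stay there. It then occupies position $t\bmod p$ at time $t$. Suppose that losses are small only at these two moving positions, and that the learner wants to change rings. We can note that:

- Reaching the other ring takes $O(p)$ steps.
- A loop through the root has length $p+1$, so each exit leaves the learner one position further behind.
- The learner is back on schedule only after $p$ exits, which take about $p^2$ steps.

The learner therefore faces two experts with a switching cost of order $D^2$. As we prove in Appendix C, its regret is $\Omega(D\sqrt T)$.

## 3 Minimax Regret

We now state our results. Here $c,C>0$ are absolute constants.

**Theorem 3.1 (Full information).** *For all $T$,*

$$R_T^{\rm full}(S,A,D)\le C\sqrt{T\big(S\log(SA)+D^2\log S\big)}.$$

*If $D\ge C\log S$ and $T\ge C(S\log(SA)+D^2\log S)$, then*

$$R_T^{\rm full}(S,A,D)\ge c\sqrt{T\big(S\log(SA)+D^2\log(2S/D)\big)}.$$

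**Theorem 3.2 (Bandit feedback).** *For all $T$,*

$$R_T^{\rm band}(S,A,D)\le C(DS)^{1/3}T^{2/3}\log^2(SA)+CS\sqrt{DAT}\,\log^{5/2}(SA).$$

*If $D\ge C\log S$ and $T\ge DS^4A^3$, then*

$$R_T^{\rm band}(S,A,D)\ge c\,(DS)^{1/3}T^{2/3}/\log T.$$

When $T\ge DS^4A^3$, we have $S\sqrt{DAT}\le(DS)^{1/3}T^{2/3}$, so the bandit bounds match up to logarithms. Taking $D=S$ gives the rates in terms of the number of states alone: $\tilde\Theta(S\sqrt T)$ and $\tilde\Theta((ST)^{2/3})$.

The theorems are proved in Appendices C and D. We explain the main ideas below.

### 3.1 Why Full Information Costs $S+D^2$

After a short transient, each policy repeats a cycle. We group the policies by the length of this cycle and by one state on it. Within a group, the learner can change its route for free once per lap, which leads to the term $S\log(SA)$. Changing groups requires a walk of a prescribed length, which leads to the term $D^2\log S$.

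The example above, with about $S/D$ rings, gives the lower bound for the second term. For the first term, we embed a permutation network in the MDP. This shows that a factor of $\log S$ is needed even with two actions, although there are then only $2^S$ policies.

### 3.2 Why Bandit Feedback Costs Only $DS$

A bandit learner must keep visiting other policies in order to evaluate them. If each of $SA$ visits cost $D^2$, we would obtain a rate of $(D^2SA)^{1/3}T^{2/3}$. We avoid this in two steps.

**Interception.** We refine the argument of Levine et al. (2024) by counting the walk lengths that are available *before* all of them are. Within $O(kD)$ steps, there are already $k^2$ different loop lengths. A walk that inserts random loops at every scale therefore has arrival times that no fixed trajectory can avoid. As a consequence, for any $M$ trajectories, there is one *carrier* walk of length $\tilde O(DS\log M)$ that meets them all (Lemma B.2).

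**Rotation.** The learner samples $M\approx SA$ trajectories and follows one chosen uniformly. To move, it orders them by the time at which the carrier meets them. It boards the carrier when its own trajectory is met, and gets off $u$ meetings later. This preserves the uniform distribution. The travel times also telescope, so the expected cost is only $\tilde O(uDS/M)$. Rotations at all scales, with total cost $\tilde O(DS)$, give loss estimates about as accurate as $M$ independent visits would.

### 3.3 Why the Dynamics Must Be Deterministic

For stochastic MDPs, the diameter is defined by expected hitting times (Jaksch et al., 2010), and policies are compared by their expected loss. In that setting, no sublinear bound can depend on $S$, $A$ and $D$ alone.

**Proposition 3.3.** *For each $T\ge4$, there is a stochastic MDP with two states, two actions and diameter $1$ whose full-information minimax regret is at least $\lfloor T/4\rfloor/16$.*

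The proof is in Appendix E.

## 4 Related Works

**Online MDPs.** The closest works are Arora et al. (2012), Dekel & Hazan (2013) and Chandrasekaran & Tewari (2023). Grouping policies by cycle length, and joining a cycle by a walk of exact length, both come from this line of work. The earlier lower bounds in our table are due to Chandrasekaran & Tewari (2023) and Dekel et al. (2014). Our bandit lower bound is a direct reduction to the latter. Under uniform mixing, $\sqrt T$ regret is possible even with bandit feedback, given further conditions (Neu et al., 2014).

**Online learning tools.** Entropy regularization over flows follows Zimin & Neu (2013), and lazy switching between experts follows Geulen et al. (2010). Koren et al. (2017) resample at multiple scales for bandits with movement costs in a fixed metric space, and our rotation schedule is inspired by theirs. In our setting, movement costs are asymmetric and change with time. The carrier takes the place of their metric.

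**Walks of exact length.** For aperiodic graphs, Neufeld (1996) and Shen (1996) bounded the exponent by $D^2+1$. We use the short-loop argument of Levine et al. (2024), which also covers periodic graphs. Lemma B.2 is a version of the hunter-and-rabbit game of Adler et al. (2003), who considered undirected graphs. Our hunter moves on a directed graph and cannot stand still.

## 5 Limitations and Future Work

Our bandit bounds match only up to logarithms, and only for $T\ge DS^4A^3$. We do not know the optimal lower-order term. With full information, a gap of at most $O(\sqrt{\log S})$ remains when $D=S^{1-o(1)}$. Both lower bounds assume $D\gtrsim\log S$, which is the smallest possible order of the diameter for $S$ states and a bounded number of actions.

The rates are also worst-case over MDPs. For example, a single self-loop makes every walk length of at least $2D$ available, and our proof then gives full-information regret $O(\sqrt{ST\log(SA)})$. Determining the minimax regret of each individual graph is a natural next question.

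## A Terminology and Cited Results

A *loop* is any closed walk. Let $\gamma$ be the greatest common divisor of all loop lengths. All walks from $s_0$ to a given state $s$ have the same length modulo $\gamma$. We say that $(s,t)$ is *in phase* if $t$ is congruent to this length.

A *track* on a time interval is a sequence of state-action pairs that obeys $f$ and is in phase at every step. The learner and all policies follow tracks. Two tracks *meet* if they occupy the same state at the same time.

Let $H_n=\sum_{i\le n}1/i$, and let $\kappa(n)$ be the largest power of two dividing $n$. For $J$ a power of two, and for any set $I$ of $r\ge1$ consecutive positive integers,

$$\sum_{n=1}^{J-1}\kappa(n)=\frac J2\log_2J,\qquad \max_{n\in I}\kappa(n)\ge\frac{r+1}2. \tag{1}$$

The inequality holds because $I$ contains a multiple of the largest power of two not exceeding $r$.

We use four known results.

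**Fact 1 (Entropy regularization).** *Let $\mathcal Y$ be a nonempty closed convex subset of the probability simplex in $\mathbb R^N$, and let $g_1,g_2,\ldots$ be nonnegative vectors. Let $y_n$ minimize $\eta\sum_{j<n}\langle g_j,y\rangle+\sum_iy(i)\ln y(i)$ over $\mathcal Y$. Then, for all $y\in\mathcal Y$,*

$$\sum_n\langle g_n,y_n-y\rangle\le\frac{\ln N}\eta+\frac\eta2\sum_n\sum_iy_n(i)g_n(i)^2.$$

This is the standard follow-the-regularized-leader bound (Lattimore & Szepesvári, 2020, Chapter 28), combined with $e^{-x}-1+x\le x^2/2$ for $x\ge0$.

**Fact 2 (Binomial extremes).** *There is an absolute $c_0>0$ such that, for $K\ge2$ and $n\ge\ln K$, the minimum of $K$ independent $\mathrm{Binomial}(n,1/2)$ variables has expectation at most $n/2-c_0\sqrt{n\ln K}$.*

**Fact 3 (Beneš, 1965; see Leighton, 1992).** *For each $h\ge1$, there is a layered directed graph with $2h+1$ layers of $2^h$ vertices, and out-degree two outside the last layer, in which every bijection from the first layer to the last is realized by vertex-disjoint paths.*

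**Fact 4 (Dekel et al., 2014).** *Consider the $K$-armed adversarial bandit problem with $K\ge2$, losses in $[0,1]$, and a unit cost for each switch. For $n\ge\max(K,6)$ rounds, every randomized player has regret $\Omega(K^{1/3}n^{2/3}/\log n)$ on some fixed loss sequence.*

## B Loops and Interception

Set $\Delta=2D+1$ and $\lambda=\Delta^2$. For a state $v$, let $N_v$ be the set of lengths of loops at $v$, including $0$.

**Lemma B.1.** *For each state $v$, there is an $m\in N_v$ with $D+1\le m\le\Delta$. Furthermore:*

1. *For $1\le k\le m/\gamma$, the set $N_v\cap[0,2(k-1)\Delta]$ has at least $k^2$ elements.*
2. *If $(v,t)$ and $(x,t')$ are in phase and $t'-t\ge\lambda$, then there is a walk of exactly $t'-t$ steps from $v$ to $x$.*

*Proof.* Taking one step from $v$ and returning gives a loop of length between $1$ and $D+1$. Repeating it until the total first reaches $D+1$ gives $m$.

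Call a loop at $v$ *short* if its length is at most $\Delta$, and let $g$ be the greatest common divisor of the short lengths. We first show that $g=\gamma$, following Levine et al. (2024). For any edge $x\to y$, both $d(v,x)+1+d(y,v)$ and $d(v,y)+d(y,v)$ are short lengths. Therefore

$$d(v,y)\equiv d(v,x)+1\pmod g.$$

Summing around any loop shows that $g$ divides its length. Hence $g\mid\gamma$, and $\gamma\mid g$ by definition.

Let $B_j$ be the set of residues modulo $m$ of sums of at most $j$ short lengths. The short lengths generate the group $\gamma\mathbb Z/m\mathbb Z$. If $B_{j+1}=B_j$, then $B_j$ is closed under adding the generators, so it is the whole group. Since $B_0=\{0\}$, it follows that

$$|B_{k-1}|\ge k\qquad\text{for }1\le k\le m/\gamma.$$

For part 1, choose $k$ elements of $N_v\cap[0,(k-1)\Delta]$ with distinct residues. Adding $0,m,\dots,(k-1)m$ to each gives $k^2$ distinct loop lengths in the required range.

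For part 2, take $k=m/\gamma$. Every residue in the group then has a representative in $N_v\cap[0,2D\Delta]$. Adding multiples of $m$ shows that $N_v$ contains every multiple of $\gamma$ that is at least $2D\Delta$. The number $t'-t-d(v,x)$ is such a multiple, so we can take a loop of that length followed by a shortest path. ∎

**Lemma B.2 (Interception).** *For each $M\ge1$, there is a $W_0=O(DS\log^2(2D)\log(2M))$ such that, for any $M$ tracks on an interval $[t_0,t_0+W_0]$, some track on that interval meets them all.*

*Proof.* We construct a random track from a sequence of *rounds*. Fix a state $v$, take $m$ from Lemma B.1, and let $J$ be the largest power of two with $J\le m/\gamma$. A round beginning at time $t$, from any in-phase state, proceeds as follows:

- Choose $t_1$ uniformly among the $2m/\gamma$ times in $[t+\lambda,t+\lambda+2m)$ at which $v$ is in phase. Arrive at $v$ at time $t_1$, using Lemma B.1(2).
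- For $j=1,\dots,J$, leave $v$ at time $t_j$, take a shortest path to a uniformly random state $x_j$, and take a shortest path back.
- After trip $j<J$, take a loop at $v$ of length $Y_j$, ending at time $t_{j+1}$. Here $Y_j$ is uniform on $\kappa(j)^2$ fixed elements of $N_v\cap[0,2(\kappa(j)-1)\Delta]$, which exist by Lemma B.1(1).

All choices are independent. By Equation 1, a round takes at most

$$\lambda+2m+2DJ+\Delta J\log_2J=O(D^2\log(2D))$$

steps.

Fix a target track, extended arbitrarily into the future, and let $\rho(t)$ be its state at time $t$. Let $E_j$ be the event that $\rho(t_j+d(v,x_j))=x_j$. Each $E_j$ implies a meeting. We apply the second moment method to $Z=\sum_j\mathbf 1_{E_j}$.

**(1) Counting successful departures.** Define

$$n(t)=\big|\{x:\rho(t+d(v,x))=x\}\big|,$$

so that $\Pr(E_j\mid t_j)=n(t_j)/|\mathcal S|$. Each time $t'$ contributes one to exactly one value $n(t)$, namely at $t=t'-d(v,\rho(t'))$. This $t$ lies in $[t'-D,t']$, and $(v,t)$ is in phase. Thus $n$ vanishes when $v$ is out of phase. For each integer interval $I$ of times after $t_0$, we also obtain

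$$|I|-D\le\sum_{t\in I}n(t)\le|I|+D. \tag{2}$$

**(2) The first moment.** The difference $t_j-t_1$ is a multiple of $\gamma$ and is independent of $t_1$. By Equation 2,

$$\mathbb E\,n(t_j)\ge\frac{\gamma(2m-D)}{2m}\ge\frac\gamma2.$$

Since $J\gamma>m/2$, this gives $\mathbb EZ\ge m/(4|\mathcal S|)$.

**(3) The second moment.** For $i<j$, Equation 1 gives an $r\in\{i,\dots,j-1\}$ with $k:=\kappa(r)\ge(j-i)/2$. Condition on all choices except $Y_r$ and $x_j$. This determines $E_i$. It leaves $t_j$ uniform on $k^2$ points of an interval with $2(k-1)\Delta+1$ elements. By Equation 2,

$$\Pr(E_j\mid E_i)\le\frac{2k\Delta}{k^2|\mathcal S|}\le\frac{4\Delta}{(j-i)|\mathcal S|}.$$

Hence $\mathbb EZ^2\le(1+8\Delta H_J/|\mathcal S|)\,\mathbb EZ$. Using $\Delta\le3S$, we conclude that

$$\Pr(Z>0)\ge\frac{(\mathbb EZ)^2}{\mathbb EZ^2}\ge\frac{m}{4(|\mathcal S|+8\Delta H_J)}\ge\frac{D}{100\,SH_J}.$$

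This bound holds conditionally on all earlier rounds. After $\lceil100SH_J\ln(2M)/D\rceil$ rounds, each target has therefore been missed with probability at most $1/(2M)$. With probability at least $1/2$, all targets have been met. The total length is within the stated bound, and we pad the track to length exactly $W_0$. ∎

We call such a track a *carrier*. The proof also shows how to find one, with at most two trials in expectation.

## C Proof of Theorem 3.1

### C.1 Upper Bound

We may assume $T\ge\lambda+S$, since otherwise the trivial bound $T$ suffices.

**Base learners.** Create a base learner for each pair $(v,p)$ such that $(v,0)$ is in phase and $p\in N_v\cap[1,S]$. There are at most $S^2$ of them. Each is simulated separately. During each lap $[np,(n+1)p)$, it follows a loop of length $p$ at $v$.

Represent such a loop by the vector with mass $1/p$ on $(h,z)$ whenever its $h$-th pair is $z$, for $0\le h<p$. The base learner applies Fact 1 to the convex hull of these vectors, with $g_n(h,z)=p\,\ell_{np+h}(z)$. It samples a loop whose mean vector is $y_n$. Losses after time $T$ are taken to be zero.

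Since $g_n\le p$, its expected regret against any fixed such loop, with $\eta$ optimized, is at most

$$p\sqrt{2\lceil T/p\rceil\ln(S^2A)}\le2\sqrt{ST\ln(S^2A)}.$$

From time $S$ onward, every policy agrees with a repeated loop of one base learner.

**The master.** Condition on the base learners' randomness, so that their losses are fixed sequences. Run exponential weights over them with rate $\eta$. By Fact 1, the regret is at most $2\ln S/\eta+\eta T/2$.

Successive distributions satisfy $w_{t+1}(i)\ge e^{-\eta}w_t(i)$, so their total variation distance is at most $\eta$. We couple successive selections maximally. The expected number of switches is then at most $\eta T$.

**Execution.** Suppose that $(v,p)$ is newly selected at time $t$. The learner walks to $v$, arriving at the first multiple of $p$ that is at least $t+\lambda$. Lemma B.1(2) permits this because $\gamma\mid p$. It then copies the base learner. If the selection changes during the walk, it starts a new walk.

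Each selection causes at most $\lambda+S$ steps of disagreement. The total regret is therefore at most

$$S+2\sqrt{ST\ln(S^2A)}+\frac{2\ln S}\eta+\frac{\eta T}2+(\lambda+S)(1+\eta T).$$

Taking $\eta=\sqrt{\ln S/((\lambda+S)T)}$ proves the bound. ∎

### C.2 Lower Bound

We assume the hypotheses of the lower bound, with $C$ sufficiently large. Since $C\log S\le D\le S$, both $D$ and $S$ then exceed any fixed constant. It suffices to bound the expected regret under random losses drawn in advance. The theorem follows by taking the larger of the next two bounds.

**Proposition C.1.** $R_T^{\rm full}(S,A,D)=\Omega\big(D\sqrt{T\log(2S/D)}\big)$.

*Proof.* Let $p=\lfloor D/6\rfloor$, and let $K=2^h$ be the largest power of two with $K(p+1)\le S$. Then $K\ge2S/D$ and $1\le h<p$. Define the MDP as follows:

- There are $K$ rings, with states $(i,j)$ for $j\in\mathbb Z_p$ and edges $(i,j)\to(i,j+1)$.
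- The start state is the root of a binary tree of depth $h$, whose leaves are the ring states $(i,h)$.
- Each state $(i,0)$ has an exit edge to the root.

There are $Kp+K-1\le S$ states. Every state reaches the root within $p+1$ steps, and the root reaches every state within $h+p-1$ steps. The diameter is thus at most $3p\le D$.

Let the *level* of $(i,j)$ be $j$, and let the level of a tree node be its depth. The *lag* at time $t$ is $t$ minus the current level, modulo $p$. An exit increases the lag by one, and every other edge preserves it. Call a step *punctual* if it is taken from a ring state with lag zero.

A maximal run of punctual steps stays on one ring, and can end only with an exit. Before the next run, the learner needs $p-1$ further exits, each taking at least $p+1$ steps, followed by $h$ steps in the tree. Consecutive runs are therefore separated by at least $p^2$ steps.

Divide time into $n=\lfloor T/p^2\rfloor$ epochs of length $p^2$, with zero losses afterward. Draw independent $\xi_{e,i}$ uniformly from $\{0,1/2\}$. In epoch $e$, a punctual step on ring $i$ has loss $\xi_{e,i}$. All other steps have loss $1$.

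Let $i_e$ be the learner's ring at the first step of epoch $e$ if that step is punctual, and let $i_e=1$ otherwise. This index is independent of $(\xi_{e,i})_i$, so $\mathbb E\,\xi_{e,i_e}=1/4$. We compare the loss of each step in epoch $e$ with $\xi_{e,i_e}$:

- A non-punctual step costs at least $1/2$ more.
- A punctual step whose run contains the first step of the epoch costs the same.
- Any other punctual step costs at most $1/2$ less. Each run has at most $p^2$ such steps, because they all lie in the epoch where it begins.

The savings of every run after the first are thus cancelled by the gap before it. The learner's expected loss is at least $np^2/4-p^2/2$.

The policy that enters ring $i$ and stays there has loss at most $h+p^2\sum_e\xi_{e,i}$. By Fact 2, the expected regret is at least

$$\frac{c_0}2p^2\sqrt{n\ln K}-\frac{p^2}2-h=\Omega\big(p\sqrt{T\ln K}\big).\qquad∎$$

**Proposition C.2.** $R_T^{\rm full}(S,A,D)=\Omega\big(\sqrt{ST\log(SA)}\big)$.

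*Proof.* Take the largest $h$ with $3h2^h\le S$, and set $K=2^h$. Then $hK=\Theta(S)$ and $h=\Theta(\log S)$.

Take the network of Fact 3. For each $i$, connect output $i$ back to input $i$ by a *corridor* of $h$ steps, along which all $A$ actions have the same effect. Start at input $1$. This MDP has $3hK\le S$ states and diameter at most $9h\le D$. Each *lap* of $3h$ steps crosses the network and then one corridor. We give two loss distributions, both of which vanish at network steps.

**(1) The factor $\log S$.** In each lap, draw an independent fair bit for each corridor. Use it as that corridor's loss during the last $h$ steps of the lap, and set all losses to zero at the other steps. The learner reaches its corridor before seeing these bits, so it pays $h/2$ per lap in expectation.

Let $r=K/2$, and use $rn$ laps, where $n=\lfloor T/(3hr)\rfloor$. Later losses are zero. Consider any distinct corridors $c_1,\dots,c_r$ with $c_r=1$. By Fact 3, some stationary policy visits them cyclically, using $c_j$ on laps congruent to $j$ modulo $r$.

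For $j=1,\dots,r-1$ in order, choose $c_j$ to be the best corridor for those laps, excluding $1,c_1,\dots,c_{j-1}$. At least $K/2$ choices remain, and their losses on those laps are independent of the earlier choices. By Fact 2, the expected regret is at least

$$(r-1)\,h\,c_0\sqrt{n\ln(K/2)}=\Omega\big(\sqrt{ST\log S}\big).$$

**(2) The factor $\log A$.** Now use an independent fair bit for each time, corridor state and action. Use $Kn'$ laps, where $n'=\lfloor T/(3hK)\rfloor$. The learner again pays $h/2$ per lap in expectation.

Fix a stationary route that cycles through all $K$ corridors. It visits each of the $hK$ corridor states $n'$ times, and can use the best action at each of them. By Fact 2, the expected regret is at least

$$hK\,c_0\sqrt{n'\ln A}=\Omega\big(\sqrt{ST\log A}\big).\qquad∎$$

## D Proof of Theorem 3.2

For the upper bound, we first represent all policies in one convex set. We then construct the rotation, give the algorithm, and bound the bias and second moment of its loss estimates.

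### D.1 A Convex Set of Periodic Flows

Consider coordinates $(p,h,z)$, where $p\le S$ is a positive multiple of $\gamma$, $h\in\mathbb Z_p$, and $z\in\mathcal S\times\mathcal A$. There are $N\le S^3A$ of them. Let $\mathcal Y$ be the set of probability vectors $y$ on these coordinates such that:

- $y(p,h,(s,a))=0$ unless $(s,h)$ is in phase.
- $\sum_{z:f(z)=s}y(p,h,z)=\sum_ay(p,h+1,(s,a))$ for all $p,h,s$.

For a fixed $p$, the second condition gives all layers $h$ the same mass. Hence

$$q_t^y(z):=\sum_pp\;y(p,t\bmod p,z)$$

is a probability distribution on pairs.

On any time interval, we can sample a track with marginals $q_t^y$. We draw $p$ according to its total mass, and draw the first pair from the appropriate layer. At each later time $t$, in state $s$, we draw an action with probability proportional to $y(p,t\bmod p,(s,\cdot))$. The second condition gives the marginals by induction.

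By time $S$, a policy $\pi$ has entered a cycle of some length $p\le S$. Putting mass $1/p$ on each step of this cycle, in the layer given by its time, defines a point $y^\pi\in\mathcal Y$. For $t\ge S$, its marginal is the point mass at $z_t^\pi$.

### D.2 Rotations

Let $M$ be the smallest power of two with $M\ge SA$. Take $W_0\ge S$ from Lemma B.2, and set

$$W=\lambda+W_0=O\big(DS\log^3(SA)\big).$$

In the schedules below, each step is designated either as *riding* one specified track, whose pair the learner then copies, or as *in transit*.

**Lemma D.1.** *Consider $M$ tracks on a time interval of more than $W$ steps. There is a cyclic permutation $\sigma$ of order $M$ on their indices with the following property. For each $u\in\{0,\dots,M-1\}$ and each index $i$, there is a schedule that starts on track $i$ and ends on track $\sigma^u(i)$. It rides no other track. For each fixed $u$:*

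1. *At every step, each track is ridden by at most one of the $M$ schedules.*
2. *The $M$ schedules have at most $uW$ transit steps in total.*

*Proof.* Let the interval start at $t_0$, and take a carrier on $[t_0+\lambda,t_0+W]$. Relabel the tracks so that their first meeting times with the carrier satisfy $\theta_1\le\dots\le\theta_M$. Let $\sigma(i)=i+1$, cyclically. The schedules are as follows:

- If $i+u\le M$, ride track $i$ before time $\theta_i$. Then follow the carrier, and ride track $i+u$ from time $\theta_{i+u}$ onward.
- If $i+u>M$, spend the first $\lambda$ steps reaching the start of the carrier, using Lemma B.1(2). Then follow the carrier, and ride track $i+u-M$ from time $\theta_{i+u-M}$ onward.

Before time $\theta_j$, only schedule $j$ can ride track $j$. From time $\theta_j$ onward, only schedule $\sigma^{-u}(j)$ does. This proves part 1.

The total transit time is the sum of the arrival times minus the sum of the departure times:

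$$\sum_{j=1}^M\theta_j-\sum_{i=1}^{M-u}\theta_i-ut_0=\sum_{i>M-u}(\theta_i-t_0)\le uW.\qquad∎$$

### D.3 The Algorithm

Set

$$b=\max\big\{W+1,\ \lceil W^{2/3}T^{1/3}/M\rceil\big\},\qquad\tau=Mb.$$

Divide time into *blocks* of $\tau$ steps, padding the last block with zero losses. Each block consists of *segments* $0,\dots,M-1$ of $b$ steps each. We apply Fact 1 on $\mathcal Y$, with one update per block. In a block with current point $y$ and marginals $q_t=q_t^y$, the learner does the following:

1. Sample $M$ independent tracks on the block with marginals $q_t$. For each segment $n\ge1$, construct the permutation $\sigma_n$ and the schedules of Lemma D.1.
2. Draw a uniform index $I_0$. In segment $0$, spend $\lambda$ transit steps joining track $I_0$, and then ride it.
3. In segment $n\ge1$, draw $u_n$ uniformly from $\{0,\dots,\kappa(n)-1\}$. Follow the schedule from $I_{n-1}$ to $I_n=\sigma_n^{u_n}(I_{n-1})$.
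4. Update with the vector $g$ defined by

$$\hat\ell_t(z)=\frac{\ell_t(z)\,\mathbf 1\{\text{riding at }t,\ z_t=z\}}{q_t(z)},\qquad g(p,h,z)=p\sum_{\substack{t\text{ in the block}\\t\equiv h\ (\mathrm{mod}\ p)}}\hat\ell_t(z).$$

The draws $I_0,u_1,\dots,u_{M-1}$ are independent of each other and of step 1. We set $\hat\ell_t(z)=0$ when $q_t(z)=0$, and omit such pairs from the sums below. Note that $\langle g,y'\rangle=\sum_t\langle q_t^{y'},\hat\ell_t\rangle$ for every $y'\in\mathcal Y$.

### D.4 Upper Bound

In steps (1) to (3), we fix a block and condition on the history before it.

**(1) Transit is rare.** Also condition on the tracks and schedules. Each $I_{n-1}$ is uniform and independent of $u_n$, because permutations preserve the uniform distribution. By Lemma D.1(2) and Equation 1, the expected number of transit steps is at most

$$\lambda+\frac WM\sum_{n=1}^{M-1}\kappa(n)\le W(1+\log_2M). \tag{3}$$

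**(2) The estimates are not biased upward.** Under the same conditioning, Lemma D.1(1) shows that the learner rides any given track at step $t$ with probability at most $1/M$. This also holds in segment $0$.

Let $X_t(z)$ be the number of sampled tracks that use $z$ at time $t$. Since $\mathbb EX_t(z)=Mq_t(z)$, the learner rides through $z$ at time $t$ with probability at most $q_t(z)$. Together with the definition of $\hat\ell_t$, this gives

$$\mathbb E\,\hat\ell_t(z)\le\ell_t(z),\qquad\langle q_t,\hat\ell_t\rangle=\ell_t(z_t)\,\mathbf 1\{\text{riding at }t\}. \tag{4}$$

**(3) The second moment is small.** Condition again on the tracks and schedules. For $n<n'$, Equation 1 gives an $r\in\{n+1,\dots,n'\}$ with $\kappa(r)\ge(n'-n+1)/2$. Fix $I_0$ and every $u$ except $u_r$. This determines $I_n$, and makes $I_{n'}$ an injective function of $u_r$. Therefore

$$\Pr(I_n=i,\ I_{n'}=j)\le\frac2{M(|n-n'|+1)}.$$

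This inequality also holds when $n=n'$.

Now let $t$ and $t'$ lie in segments $n$ and $n'$, and write $\delta=|n-n'|$. In segment $n$, the learner can ride only $I_n$ or $I_{\max(n-1,0)}$. There are four combinations for the two steps, and in each the subscripts differ by at least $\delta-1$. Hence

$$\Pr(\text{ride }i\text{ at }t\text{ and }j\text{ at }t')\le\frac8{M\max(\delta,1)}\le\frac{16}{M(\delta+1)}.$$

The tracks are independent, so

$$\mathbb E[X_t(z)X_{t'}(z)]\le M^2q_t(z)q_{t'}(z)+Mq_{t'}(z).$$

Summing over the pairs of tracks that use $z$ at these two times, and then averaging over the tracks, gives

$$\mathbb E\big[\hat\ell_t(z)\hat\ell_{t'}(z)\big]\le\frac{16}{\delta+1}\Big(M+\frac1{q_t(z)}\Big).$$

Since $p\le S\le b$, each segment contains at most $2b/p$ times congruent to $t$ modulo $p$. Also, $\sum_{n'}1/(|n-n'|+1)\le2H_M$. It follows that

$$\begin{aligned}
\mathbb E\sum_{p,h,z}y(p,h,z)\,g(p,h,z)^2
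&=\sum_{t,p,z}p^2\,y(p,t\bmod p,z)\sum_{t'\equiv t\ (\mathrm{mod}\ p)}\mathbb E\big[\hat\ell_t(z)\hat\ell_{t'}(z)\big]\\
&\le64\,bH_M\sum_{t,z}q_t(z)\Big(M+\frac1{q_t(z)}\Big)\\
&\le64\,bH_M\,\tau\,(M+SA)\ \le\ 128\,H_M\tau^2.
\end{aligned}\tag{5}$$

**(4) Summing over blocks.** Let $B=\lceil T/\tau\rceil$, and let $\pi$ be a best policy. Write $y_k$ and $g_k$ for the point and the loss vector of block $k$.

By Equations 3 and 4, the learner's expected loss is at most $\mathbb E\sum_k\langle g_k,y_k\rangle+BW(1+\log_2M)$. By Equation 4, $\mathbb E\sum_k\langle g_k,y^\pi\rangle$ is at most the loss of $\pi$ plus $S$. Fact 1 and Equation 5 therefore bound the regret by

$$S+BW(1+\log_2M)+\frac{\ln(S^3A)}\eta+64\,\eta BH_M\tau^2.$$

If $\tau\le T$, then $B\le2T/\tau$ and $S\le\sqrt{T\tau}$. Optimizing $\eta$ gives regret

$$O\Big(\log(SA)\Big(\frac{TW}\tau+\sqrt{T\tau}\Big)\Big).$$

If $\tau>T$, the same bound holds because the regret is at most $T\le\sqrt{T\tau}$. Finally,

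$$W^{2/3}T^{1/3}\le\tau\le W^{2/3}T^{1/3}+M(W+1).$$

The regret is thus $O\big(\log(SA)(W^{1/3}T^{2/3}+\sqrt{MWT})\big)$. Substituting $M<2SA$ and $W=O(DS\log^3(SA))$ proves the upper bound. ∎

### D.5 Lower Bound

Let $r=\lfloor D/4\rfloor$, and let $K=2^h$ be the largest power of two not exceeding $S/4$. The MDP starts with a corridor of $r$ states, which leads to a binary tree with $K$ leaves. At a leaf, one action stays in place and the other returns to the start. There are at most $r+2K\le S$ states, and the diameter is at most $r+2h+1\le D$.

Take a $K$-armed loss sequence $L_1,\dots,L_n$, where $n=\lfloor T/r\rfloor$. During the $e$-th epoch of $r$ steps, give leaf $i$ loss $L_e(i)/2$, and give all other states loss $1$. Losses after the last epoch are zero.

Any MDP learner visits at most one leaf per epoch, so a bandit player can simulate it. The player supplies loss $1$ at non-leaf states, and pulls arm $i_e=i$ when the learner first takes a step from leaf $i$ in epoch $e$. If no leaf is visited, the player repeats its previous arm, initially arm $1$.

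Let $Q$ be the number of times the player changes arms. Each change requires a separate traversal of the corridor. In epoch $e$, a leaf step costs $L_e(i_e)/2$, and any other step costs at least $1/2$ more. The MDP learner's loss is therefore at least

$$\frac r2\Big(\sum_eL_e(i_e)+Q\Big).$$

The policy that goes to leaf $i$ and stays there has loss at most $D+\frac r2\sum_eL_e(i)$. By Fact 4, some loss sequence gives MDP regret at least

$$\Omega\big(rK^{1/3}n^{2/3}/\log n\big)-O(D).$$

Under the stated conditions, this is $\Omega\big((DS)^{1/3}T^{2/3}/\log T\big)$. ∎

## E Proof of Proposition 3.3

Let the states be $0$ and $1$, with $s_0=0$. The action *flip* moves to the other state, so the diameter is $1$. The action *slip* stays in place with probability $1/T$, and otherwise moves to the other state. The parity $x_t=(s_t+t)\bmod2$ changes only when the state stays in place.

Draw a fair bit $\beta$, and let $n=\lfloor T/4\rfloor$. The loss is $\mathbf 1\{x_t\ne\beta\}$ during the last $n$ steps, and zero before them.

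When these steps begin, the learner has the wrong parity with probability $1/2$. It then keeps that parity throughout with probability at least $1-n/T\ge3/4$. Its expected loss is thus at least $3n/8$.

If $\beta=0$, the policy that always flips has zero loss. If $\beta=1$, the policy that always slips has expected loss

$$\frac{1+(1-2/T)^t}2\le\frac{1+e^{-3/2}}2<\frac58$$

at each time $t\ge3T/4$. Averaging over $\beta$, the best policy has expected loss at most $5n/16$. The regret is therefore at least $n/16$. ∎
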